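# A short proof of twice-universality in denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordentlich, Viswanathan, and Weinberger showed that if the window parameter $k\le k_n$ of a deinterleaved version of the DUDE is chosen by minimizing an estimated loss, then the twice-universality penalty is $O((k_n+1)^{5/4}/n^{1/4})$, provided that all channel transition probabilities are positive. We give a short, self-contained proof of this theorem, based on resampling one noisy symbol at a time. It uses only symmetry and the Cauchy–Schwarz inequality, with no normal approximation and no reduction to order zero. The same argument lowers the exponent $5/4$ to $3/4$, removes the positivity assumption, and applies to the original DUDE, a case that those authors left open.

**Keywords:** Universal denoising, twice-universality, loss estimation, total influence.

## 1 Introduction

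In discrete denoising, an unknown sequence $x^n$ is observed through a known discrete memoryless channel and is to be reconstructed with small average loss. The DUDE algorithm of [1], run with parameter $k$, does nearly as well as the best sliding window denoiser of window length $2k+1$, whatever $x^n$ may be. The bound on its regret grows exponentially with $k$, however, so a needlessly large parameter is costly. As in twice-universal data compression [3], one would like a single scheme that nearly meets the bound for every $k$ in a given range.

Such a scheme, the TU-DUDE, is constructed by Ordentlich, Viswanathan, and Weinberger in [2]. It applies the loss estimator of [4] to a deinterleaved variant of the DUDE, the D-DUDE, and selects the parameter with the smallest estimate. The difficulty lies in bounding the estimation error. In [2] this is first done for $k=0$, by separating the noisy sequences whose counts lie near a decision boundary from the rest, and bounding the probability of the former with the Berry–Esseen theorem. The case of general $k$ is then split into conditionally independent problems of order zero. The first step uses positivity of the channel matrix, and the second uses deinterleaving.

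In this paper we replace both steps with one observation. Each decision of the denoiser is determined by the signs of a few sums of window functions, and such a sign is rarely changed by resampling a randomly chosen symbol. Consequently, the errors made by the estimator at different positions are, on average, nearly uncorrelated.

Both tools have precedents. The control of this estimator's mean square error by total influence is due to Ordentlich [5, Proposition 1 and Section VII], who used it for randomly smoothed denoisers on the binary symmetric channel. It parallels the classical stability analysis of leave-one-out estimates [6]. Our bound on the influence of a sign adapts an argument from the study of polynomial threshold functions [7], in the form found in [8, proof of Theorem 1.3]. Related bounds are [8, Theorem 1.2] and, for general product distributions, [9]. Our contribution is to show that these tools apply directly to the DUDE of any order and yield the main theorem of [2]. Everything we use is proved below.

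Section 2 fixes notation and Section 3 states the theorem. Section 4 reduces parameter selection to a mean square bound, and Section 5 develops the tools for that bound. Section 6 recalls the TU-DUDE and completes the proof.

## 2 Notation and preliminaries

Let $\mathcal A$ be an alphabet of size $M\ge2$, let $\Pi$ be an invertible channel transition matrix on $\mathcal A$, and let $\Lambda(x,a)\ge0$ be the loss for reconstructing $x$ as $a$. We write $z_i^j=(z_i,\dots,z_j)$, and $1(\cdot)$ for an indicator. With $\|\cdot\|_\infty$ denoting the largest absolute entry of a matrix, put
$$B=\|\Lambda\|_\infty\big(1+M\|\Pi^{-1}\|_\infty\big).$$
Given a clean sequence $x^n$, the noisy symbols $Z_1,\dots,Z_n$ are independent and $Z_i$ has law $\Pi(x_i,\cdot)$. All our bounds are uniform in $x^n$, which we usually suppress.

A *denoiser* is a map $\hat X:\mathcal A^n\to\mathcal A^n$, and its loss is
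$$L_{\hat X}=\frac1n\sum_{i=1}^n\Lambda\big(x_i,\hat X(Z^n)[i]\big).$$
For a given $k$, an index $i$ is *interior* if $k<i\le n-k$, and its *context* in $z^n$ is then $(z_{i-k}^{i-1},z_{i+1}^{i+k})$. For $n>2k$, let $L^{[k]}_{\hat X}$ be the average loss over the interior indices only. Since $L_{\hat X}$ is a convex combination of $L^{[k]}_{\hat X}$ and a number in $[0,B]$, the latter having weight $2k/n$,
$$\big|L_{\hat X}-L^{[k]}_{\hat X}\big|\le 2kB/n.\tag{1}$$
The *$k$-th order regret* of $\hat X$ is
$$\hat R_k(\hat X)=\max_{x^n}E\big[L^{[k]}_{\hat X}-D_k\big],\qquad D_k=\min_{f:\mathcal A^{2k+1}\to\mathcal A}\frac1{n-2k}\sum_{i=k+1}^{n-k}\Lambda\big(x_i,f(Z_{i-k}^{i+k})\big).$$

A *rule* is a map $s:\mathcal A\to\mathcal A$. For $z,y,a\in\mathcal A$ and a rule $s$, define
$$w(z,y,a)=\sum_{x\in\mathcal A}\Pi^{-1}(z,x)\,\Pi(x,y)\,\Lambda(x,a),\qquad \ell(z,s)=\sum_{y\in\mathcal A}w(z,y,s(y)).$$
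The DUDE with parameter $k$ partitions the interior indices into *cells*, two indices sharing a cell when they have the same context. If $T_i(z^n)$ denotes the cell of $i$, the output at $i$ is
$$\arg\min_{a\in\mathcal A}\sum_{t\in T_i(z^n)}w(z_t,z_i,a).\tag{2}$$
This is [2, eq. (3)] with the count vector written out as a sum over the cell. Ties are resolved by a fixed function of the set of minimizers, for instance by an ordering of $\mathcal A$. The outputs at non-interior indices may be arbitrary functions of $z^n$.

## 3 Twice-universality: definition and main result

The $k$-th order regret of the DUDE with parameter $k$ is at most $C\sqrt{M^{2k}(k+1)/n}$, where $C$ does not depend on $k$ or $n$ [1]. In the terminology of [2], a sequence of denoisers is *twice-universal with penalty* $\epsilon(k,n)$ if, for all large $n$ and simultaneously in $k$, its $k$-th order regret exceeds this bound by at most $\epsilon(k,n)$.

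Let $\hat X^{n,k}$ denote the D-DUDE with parameter $k$. Given a sequence $k_n$, let $\hat X_{\rm TU}$ denote the TU-DUDE, which selects among $\hat X^{n,0},\dots,\hat X^{n,k_n}$. Both are defined in Section 6.1.

**Theorem 1.** *For every invertible $\Pi$, every sequence $k_n$, every $n$, and every $k\le k_n$ with $2k<n$,*
$$\hat R_k(\hat X_{\rm TU})\le \hat R_k(\hat X^{n,k})+\tilde C\,\frac{(k_n+1)^{3/4}}{n^{1/4}}\le C\sqrt{\frac{M^{2k}(k+1)}{n}}+\tilde C\,\frac{(k_n+1)^{3/4}}{n^{1/4}},\tag{3}$$
*where $\tilde C=4BM^{3/2}$ and one may take $C=3BM^{M/2}$. The same holds if the D-DUDE is replaced throughout by the DUDE.*

The condition $2k<n$ only ensures that the regret is defined. Theorem 1 contains [2, Theorem 1], which asserts the penalty $O((k_n+1)^{5/4}/n^{1/4})$ for $k\le k_n$ when $\Pi$ has no zero entries. Our particular value of $C$ is immaterial: by the first inequality in (3), any constant valid for the D-DUDE, including the one used in [2], passes unchanged to the TU-DUDE.

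## 4 Loss estimation and parameter selection

The following is a mean square counterpart of [2, Lemma 3].

**Lemma 2.** *For $0\le k\le K$, let $L_k$ and $\hat L_k$ be bounded random variables such that $\Delta_k=L_k-\hat L_k$ satisfies $E\Delta_k=0$ and $E\Delta_k^2\le v$. If $\hat k$ minimizes $\hat L_k$, then for every $k\le K$,*
$$EL_{\hat k}\le EL_k+\sqrt{(K+1)v}.$$

*Proof.* We have $L_{\hat k}=\hat L_{\hat k}+\Delta_{\hat k}\le\hat L_k+\big(\sum_{l=0}^K\Delta_l^2\big)^{1/2}$. Take expectations, and use $E\hat L_k=EL_k$ and the Cauchy–Schwarz inequality. □

## 5 The loss estimator and its properties

Given any denoiser $\hat X$, let $s_i$ be the rule
$$s_i(y)=\hat X\big(Z_1^{i-1}\,y\,Z_{i+1}^n\big)[i].$$
It does not depend on $Z_i$, and the output of the denoiser at $i$ is $s_i(Z_i)$. In this notation, the estimator of [4], given in [2, eq. (22)], is
$$\hat L_{\hat X}=\frac1n\sum_{i=1}^n\ell(Z_i,s_i).\tag{4}$$
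Setting $e_i(s)=\Lambda(x_i,s(Z_i))-\ell(Z_i,s)$ and $\xi_i=e_i(s_i)$, we have
$$L_{\hat X}-\hat L_{\hat X}=\frac1n\sum_{i=1}^n\xi_i.\tag{5}$$

### 5.1 Unbiasedness

The next lemma is known ([4], [2, Lemma 4]).

**Lemma 3.** *For every fixed rule $s$, $|e_i(s)|\le B$ and $Ee_i(s)=0$. For every denoiser, $|\xi_i|\le B$ and $E[\xi_i\mid Z_1^{i-1},Z_{i+1}^n]=0$.*

*Proof.* The rows of $\Pi$ sum to one, so $|\ell(z,s)|\le M\|\Pi^{-1}\|_\infty\|\Lambda\|_\infty$, which gives both bounds. Since $E\,\Pi^{-1}(Z_i,x)=(\Pi\Pi^{-1})(x_i,x)=1(x=x_i)$,
$$E\,\ell(Z_i,s)=\sum_y\Pi(x_i,y)\Lambda(x_i,s(y))=E\,\Lambda(x_i,s(Z_i)).$$
Conditioning on the other noisy symbols fixes $s_i$ and does not change the law of $Z_i$. □

### 5.2 Concentration via total influence

Let $(Z_1',\dots,Z_n')$ be an independent copy of $Z^n$. For a function $F$ of $Z^n$, let $F^{(j)}$ denote its value when $Z_j$ is replaced by $Z_j'$. The *total influence* of $F$ is
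$$I(F)=\sum_{j=1}^nP\big(F\ne F^{(j)}\big).$$
The idea of the next lemma is from [5].

**Lemma 4.** *For every denoiser $\hat X$,*
$$E\big[(L_{\hat X}-\hat L_{\hat X})^2\big]\le\frac{2B^2}{n^2}\sum_{i=1}^nI(\xi_i).$$

*Proof.* For all $i$ and $j$, equal or not, $\xi_i^{(j)}$ does not involve $Z_j$. Hence $E[\xi_i^{(j)}\xi_j]=0$ by Lemma 3, and
$$E[\xi_i\xi_j]=E\big[(\xi_i-\xi_i^{(j)})\,\xi_j\big]\le2B^2\,P\big(\xi_i\ne\xi_i^{(j)}\big).$$
Sum over $i$ and $j$, and use (5). □

### 5.3 The sign of a sum of window functions

**Lemma 5.** *Let $Z_1,\dots,Z_n$ be independent with arbitrary laws on $\mathcal A$, point masses included. Let $S$ be a finite sum of real functions, each depending on at most $2k+1$ consecutive symbols. Put $F=1$ if $S>0$ and $F=-1$ otherwise. Then*
$$I(F)\le\sqrt{(4k+1)n}.$$

*Proof.* Let $\sigma_j=\operatorname{sgn}(S-S^{(j)})\in\{-1,0,1\}$. As $F$ is a non-decreasing function of $S$,
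$$1\big(F\ne F^{(j)}\big)=\tfrac12\,\sigma_j\big(F-F^{(j)}\big).$$
Exchanging $Z_j$ with $Z_j'$ preserves the joint law, negates $\sigma_j$, and exchanges $F$ with $F^{(j)}$. Thus $E[\sigma_jF^{(j)}]=-E[\sigma_jF]$, so that $P(F\ne F^{(j)})=E[\sigma_jF]$.

The terms of $S$ that do not involve $Z_l$ cancel in $S-S^{(l)}$. Hence $\sigma_l$ depends only on $Z_l'$ and on the $Z_t$ with $|t-l|\le2k$. If $|j-l|>2k$, the exchange at $j$ therefore negates $\sigma_j$ and leaves $\sigma_l$ unchanged, so $E[\sigma_j\sigma_l]=0$. At most $(4k+1)n$ pairs $(j,l)$ remain, and the Cauchy–Schwarz inequality gives
$$I(F)=E\Big[F\sum_j\sigma_j\Big]\le\Big(\sum_{j,l}E[\sigma_j\sigma_l]\Big)^{1/2}\le\sqrt{(4k+1)n}.\qquad\square$$

## 6 The TU-DUDE and the proof of the theorem

### 6.1 Construction

The D-DUDE of [2, eq. (61)] is given by (2) with finer cells: two interior indices share a cell when they have the same context and are congruent modulo $k+1$. The TU-DUDE is
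$$\hat X_{\rm TU}(Z^n)=\hat X^{n,\hat k}(Z^n),\qquad\hat k=\arg\min_{0\le k\le k_n}\hat L_{\hat X^{n,k}},$$
with $\hat L$ as in (4). From here on, $\hat X^{n,k}$ may be read as either the D-DUDE or the DUDE.

The regret bound for a fixed parameter is known ([1], [2, Lemma 10]), and is needed only for the second inequality in (3). To keep the paper self-contained we include a proof. It combines the deinterleaving step of [1] with the description of the DUDE in [10] as a minimizer of estimated loss.

**Lemma 6.** *For $n>2k$, $\ \hat R_k(\hat X^{n,k})\le3BM^{M/2}\sqrt{M^{2k}(k+1)/n}$.*

*Proof.* For a residue $r$ modulo $k+1$, a context $c$, and a rule $s$, let
$$W_{r,c,s}=\sum_{i\text{ interior},\ i\equiv r}1(i\text{ has context }c\text{ in }Z^n)\,e_i(s).$$
For each index $i$ in this sum, $Z_i$ occurs only in the factor $e_i(s)$, which has mean zero. The terms are therefore orthogonal, and $\sum_{r,c,s}EW_{r,c,s}^2\le M^MB^2(n-2k)$.

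On a cell $T$, the denoiser (2) applies a single rule $\hat s$, which minimizes $\sum_{t\in T}\ell(Z_t,s)$. A function $f$ attaining $D_k$ also applies a single rule $s^*$ on $T$. The excess loss on $T$ is thus at most $\sum_{t\in T}(e_t(\hat s)-e_t(s^*))$. Splitting each cell by residues and summing over the cells gives
$$(n-2k)\big(L^{[k]}_{\hat X^{n,k}}-D_k\big)\le2\sum_{r,c}\max_s|W_{r,c,s}|\le2\Big((k+1)M^{2k}\sum_{r,c,s}W_{r,c,s}^2\Big)^{1/2}.$$
Taking expectations, the regret is at most $2BM^{M/2}\sqrt{M^{2k}(k+1)/(n-2k)}$. This proves the lemma for $n\ge4k$. For $n<4k$ the claimed bound is at least $B$, and so holds trivially. □

### 6.2 Proof of Theorem 1

Fix $x^n$ and any $k\ge0$, and put $\rho=\sqrt{(4k+1)n}$. We bound the influences $I(\xi_i)$ for the denoiser $\hat X^{n,k}$.

Let $i$ be interior. The indices $j$ with $|j-i|\le k$ contribute at most $2k+1\le\rho$ to $I(\xi_i)$. To handle the other indices, condition on $Z_{i-k}^{i+k}$. The symbols remain independent, the context of $i$ is now a constant, and $\xi_i$ is a function of $s_i$. For $y\in\mathcal A$ and distinct $a,b\in\mathcal A$, let
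$$S_{y,a,b}=\sum_{t=k+1}^{n-k}1\big(t\in T_i(u^n)\big)\big[w(u_t,y,a)-w(u_t,y,b)\big],\qquad u^n=Z_1^{i-1}\,y\,Z_{i+1}^n.$$
A symbol $a$ is a minimizer in the definition (2) of $s_i(y)$ exactly when $S_{y,a,b}\le0$ for all $b\ne a$. So $\xi_i$ can change only if one of the $M^2(M-1)$ indicators $1(S_{y,a,b}>0)$ changes.

Because the context of $i$ is constant, the $t$-th term of $S_{y,a,b}$ depends only on $Z_{t-k}^{t+k}$. By Lemma 5, each indicator has total influence at most $\rho$ under the conditional law. A union bound, averaged over $Z_{i-k}^{i+k}$, now gives
$$I(\xi_i)\le\rho+M^2(M-1)\rho.$$

There are $\min(2k,n)\le\rho$ non-interior indices, and each trivially has $I(\xi_i)\le n$. Altogether,
$$\sum_{i=1}^nI(\xi_i)\le\big(2+M^2(M-1)\big)n\rho\le M^3n\rho,$$
and Lemma 4 yields
$$E\big[(L_{\hat X^{n,k}}-\hat L_{\hat X^{n,k}})^2\big]\le4B^2M^3\sqrt{\frac{k+1}{n}}.\tag{6}$$

By (5) and Lemma 3, the estimation errors have mean zero. Lemma 2 with $K=k_n$ therefore shows that, for all $k\le k_n$,
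$$EL_{\hat X_{\rm TU}}\le EL_{\hat X^{n,k}}+\eta,\qquad\eta=2BM^{3/2}\,\frac{(k_n+1)^{3/4}}{n^{1/4}}.$$
When $2k<n$, (1) lets us replace $L$ by $L^{[k]}$ on both sides at an extra cost of at most $4Bk/n\le4B(k/n)^{1/4}\le\eta$. Subtracting $ED_k$ and maximizing over $x^n$ gives the first inequality in (3). The second follows from Lemma 6. □

### 6.3 Discussion

**Comparison with the original proof.** Lemmas 4 and 5 and the derivation of (6) take the place of the Berry–Esseen theorem, the analysis of discontinuous sequences, and the order-zero bound in [2, Lemmas 7–9]. They also replace the reduction to order zero in [2, Section 6.2]. Positivity of $\Pi$ serves in [2] to bound a variance from below for the normal approximation. Lemma 5 needs no such bound, so the assumption disappears. The gain of a factor $(k_n+1)^{1/2}$ comes from Lemma 2.

**The original DUDE.** It is asked in [2, Section 6.3] whether the theorem survives without deinterleaving, since the errors in different contexts then need not be conditionally independent. The only property of the cells used for (6) is that, once the context of $i$ is fixed, membership of $t$ in the cell of $i$ can be read from the window around $t$. The DUDE has this property, so the answer is affirmative.

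**Sharpness.** For the binary symmetric channel with Hamming loss and $k=0$, [2, Theorem 6] exhibits clean sequences for which the estimation error exceeds a positive constant with probability $\Omega(n^{-1/2})$. The power of $n$ in (6) is therefore the best possible. We do not claim that the penalty in Theorem 1 is optimal.
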